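# Distributed Social Sampling over Adaptive Doubly Stochastic Networks: Sharp Step Sizes and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social sampling, $N$ agents estimate the histogram $\Pi$ of their initial opinions while sending one sampled opinion per round. Liu, He and Fang proved almost sure consensus for square-summable step sizes $\delta_k$ over independent doubly stochastic networks that are jointly connected in mean. We allow any doubly stochastic network, including one chosen by an adversary who sees the past. Suppose that $\delta_k\log k\to0$ and that the sampling bias vanishes, with a summability condition if the update does not conserve the average. Then every estimate converges almost surely, and agents joined by infinite flow agree. For the conservative update and nonincreasing steps, this step condition cannot be weakened.

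For the conservative update, suppose further that $\delta_k=ak^{-\gamma}$ with $0<\gamma<1$, that the bias is $o(\sqrt{\delta_k})$, and that for each $\epsilon>0$ every cut carries unit flow in all late windows $[k,(1+\epsilon)k)$. The worst-case almost sure error, in the upper-limit sense, is then exactly $(N-1)\sqrt{(1-\gamma)\lambda_{\max}(\Sigma)\,\delta_k\log k}$, where $\Sigma$ is the covariance of one sample from $\Pi$. If the network is also fixed before the sampling, the constant is bounded independently of $N$, and the error is asymptotically normal given the network.

**Index Terms.** Social sampling; stochastic approximation; adaptive networks; infinite flow; convergence rate; asymptotic normality.

## I. Introduction

Models of opinion formation ask what a group can learn when its members see only fragments of each other's beliefs. In the social sampling protocol of Sarwate and Javidi [1], the fragment is one opinion drawn from the speaker's current estimate. Liu, He and Fang [2] proved strong consensus for this protocol, and strong consistency for its average-conserving version. They assume square-summable steps and independent doubly stochastic weights whose means are jointly connected over windows of fixed length. For identically distributed weights they also study asymptotic normality. In a social network, however, who talks next often depends on what was just said, and silences can be long.

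Without noise, such networks are well understood. Touri and Nedić [3] related consensus to the infinite flow property, and Hendrickx and Tsitsiklis [4] proved convergence for cut-balanced interactions, including state-dependent ones. With noise, Huang [5] studied mean square consensus through ergodic backward products. Li and Wang [6] treated dependent graphs that are independent of the noise, assuming uniform conditional connectivity and square-summable steps. Chen, Wang, Chen and Yin [7] found how fast connectivity windows may grow under additive noise. These papers use other noise models, and some allow unbalanced graphs, which we do not.

Aletti, Crimaldi and Ghiglietti [8] characterized synchronization for related reinforced processes on a fixed network, where the average is not conserved. Rajagopal and Wainwright [9] proved asymptotic normality for noisy averaging on a fixed graph. The condition $\delta_k\log k\to0$ is classical in the ODE method [10]. There it controls noise on windows where $\sum\delta_k$ is bounded, and a network with infinite flow need not mix on such windows.

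This paper makes three contributions.

**(i)** We prove almost sure convergence on every doubly stochastic network, under a step condition implied by either $\sum\delta_k^2<\infty$ or $\delta_k\log k\to0$, and under conditions on the sampling bias (Theorem 4.1). For the conservative update on the networks of [2], with nonincreasing nonsummable steps and non-unanimous initial opinions, $\delta_k\log k\to0$ is necessary and sufficient for strong consistency (Corollary 1).

**(ii)** For the conservative update with steps $ak^{-\gamma}$, $0<\gamma<1$, small bias and a weak mixing condition, we determine the worst-case almost sure rate, including its constant (Theorem 5.1).

**(iii)** In the same setting, for networks fixed before the sampling, we prove asymptotic normality without independence or stationarity of the weights (Theorem 6.1 and Corollary 2). This also corrects the covariance formula in [2].

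The proofs rest on one observation: the noise variance across a cut and the restoring drift across it are both controlled by the weight of that cut. Tracking sums of extreme states is an idea from [4]. Comparison of such sums with a quadratic profile appears in online carpooling [11]. Adaptive adversaries that create a spread linear in $N$ are known in deterministic discrete problems [12], [13], and we reorder linked pairs as in [13].

Sections II and III give the model. Sections IV, V and VI treat consensus, rate and normality. Section VII gives two examples, and Section VIII concludes.

### A. Notations

We write $[N]=\{1,\dots,N\}$, $\mathbf e_m$ for a unit row vector of $\mathbb R^M$, $\mathbf 1$ for the all-ones column, and $\Gamma=I-\mathbf 1\mathbf 1^\top/N$. For $x\in\mathbb R^N$ and $S\subseteq[N]$, put $x(S)=\sum_{i\in S}x_i$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\preceq$ is the positive semidefinite order. Throughout, $\phi(s)=s(N-s)$, so that $\frac12[\phi(s-1)+\phi(s+1)]=\phi(s)-1$.

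## II. Preliminaries

### A. Graph Theory

A *network* is a sequence of doubly stochastic $N\times N$ matrices $W_k=[w^k_{ij}]$, where $N\ge2$. Agent $i$ hears agent $j$ at time $k$ if $w^k_{ij}>0$. Put $L_k=I-W_k$, so that $\Gamma L_k=L_k\Gamma=L_k$.

A *cut* is a nonempty proper subset $S\subset[N]$. Its weight is
$$w_k(S)=\sum_{i\in S,\,j\notin S}w^k_{ij}=\sum_{i\notin S,\,j\in S}w^k_{ij}\le N/2 .$$
Let $\chi_j\in[0,1]$ be the total weight with which $j$ is heard on the other side of the cut. Then
$$-(L_kx)(S)=\sum_{j\notin S}\chi_jx_j-\sum_{j\in S}\chi_jx_j,\qquad \sum_{j\in S}\chi_j=\sum_{j\notin S}\chi_j=w_k(S).\tag{1}$$

Given deterministic steps $\delta_k>0$, the *flow* of $S$ on a time interval is the sum of $\delta_kw_k(S)$ over it. An interval is *mixing* if every cut has flow at least $1$ on it. The network has *infinite flow* if every cut has infinite total flow.

### B. Distributed Learning of Distributions

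Agent $i$ starts with a fixed opinion $X_i\in[M]$. Define
$$\Pi=\frac1N\sum_i\mathbf e_{X_i},\qquad \Sigma=\operatorname{diag}(\Pi)-\Pi^\top\Pi .$$
The agent keeps an estimate $Q_{i,k}$ of $\Pi$, with $Q_{i,0}=\mathbf e_{X_i}$. The estimates are *strongly consistent* if all of them converge to $\Pi$ almost surely (a.s.).

## III. Problem Setup

### A. Algorithm Formulation

Let $(\mathcal F_k)$ be a filtration. At time $k$, agent $i$ sends an $\mathcal F_{k+1}$-measurable message $Y_{i,k}\in\{0,\mathbf e_1,\dots,\mathbf e_M\}$. Given $\mathcal F_k$, the messages are independent with means $P_{i,k}$. The update of [1], [2] is
$$Q_{i,k+1}=(1-\delta_ka^k_{ii})Q_{i,k}-\delta_k(1-a^k_{ii})Y_{i,k}+\delta_k\sum_jw^k_{ij}Y_{j,k},$$
where $a^k_{ii}\in[0,1]$. Stacking rows into $N\times M$ matrices and writing $A_k=\operatorname{diag}(a^k_{ii})$ gives
$$Q_{k+1}=Q_k-\delta_kL_kY_k+\delta_kA_k(Y_k-Q_k).\tag{2}$$

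We require only that $W_k$ and $A_k$ be $\mathcal F_k$-measurable, so the network may react to all earlier messages. It is *exogenous* if the whole sequence $(W_k)$ is $\mathcal F_0$-measurable. This covers networks drawn independently of the sampling, as in [2]. The update is *conservative* if $A_k\equiv0$. In that case the average estimate always equals $\Pi$.

**Remark 3.1.** The following *guarded rule*, a variant of the censoring in [1], controls the bias $P_k-Q_k$ on every network. Suppose $\delta_k\le1/M$, and let $P_{i,k}$ be $Q_{i,k}$ conditioned on the opinions of mass at least $\delta_k$. Since $(1-\delta_ka^k_{ii})\delta_k\ge\delta_k(1-a^k_{ii})$, all estimates remain probability vectors. Moreover $\|P_{i,k}-Q_{i,k}\|_1\le2M\delta_k$.

We ask when (2) converges, how large its error can be, and when that error is asymptotically normal.

## IV. Consensus and Consistency

We use the following assumptions.

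**A1.** For every $\epsilon>0$, $\ \sum_{k\ge1:\ \delta_k\log k>\epsilon}\delta_k^2<\infty$.

**A2.** $P_k-Q_k\to0$ a.s.

**A3.** $\sum_k\delta_k\|A_k(P_k-Q_k)\|<\infty$ a.s.

**Remark 4.1.** A1 implies $\delta_k\to0$. It holds if $\sum\delta_k^2<\infty$ or if $\delta_k\log k\to0$. A3 holds if the update is conservative, or if $P_k=Q_k$. It also holds if $\|P_k-Q_k\|=O(\delta_k)$ and $\sum\delta_k^2<\infty$, which is the case in which [2] obtains a finite limit for general $A_k$.

Fix a unit column vector $v\in\mathbb R^M$. Put $x_k=Q_kv$, $p_k=P_kv$, $y_k=Y_kv$ and $z_k=\Gamma x_k$. By (2),
$$z_{k+1}=(I-\delta_kL_k)z_k+\rho_k,\tag{3}$$
where
$$\rho_k=-\delta_kL_k(p_k-x_k)-\delta_kL_k(y_k-p_k)+\delta_k\Gamma A_k(y_k-x_k).\tag{4}$$

For a cut $S$, put $\alpha_k=\alpha_k(S)=2\delta_kw_k(S)\le N\delta_k$ and $\zeta_k=-\delta_k(L_k(y_k-p_k))(S)$. By (1),
$$|\delta_k(L_k(p_k-x_k))(S)|\le\alpha_k\|p_k-x_k\|_\infty,\qquad|\zeta_k|\le2N\delta_k.\tag{5}$$
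We have $\delta_k^2\sum_j\chi_j^2\le\delta_k\alpha_k$ and $|y_{j,k}|\le1$. Conditional independence and Hoeffding's lemma therefore give
$$E[e^{\lambda\zeta_k}\mid\mathcal F_k]\le e^{\lambda^2\delta_k\alpha_k/2},\qquad E[\zeta_k^2\mid\mathcal F_k]\le\delta_k\alpha_k\max_j\operatorname{Var}(y_{j,k}\mid\mathcal F_k).\tag{6}$$

Define
$$F_k(s)=\max_{|S|=s}z_k(S),\qquad R_k=\max_{0<s<N}F_k(s)/\phi(s).$$
Since $F_k(s)$ is the sum of the $s$ largest entries of a zero-sum vector, $F_k$ is concave and nonnegative, and vanishes at $0$ and $N$. Also $R_k\le\|z_k\|_\infty\le(N-1)R_k$.

The first lemma is deterministic. It reduces (3) to one scalar recursion per cut.

**Lemma 4.1.** Let zero-sum vectors $z_l,\dots,z_n$ satisfy (3) with arbitrary inputs $\rho_k$, and suppose $N\delta_k\le1$ for $l\le k<n$. Define
$$u_l(S)=0,\qquad u_{k+1}(S)=(1-\alpha_k(S))u_k(S)+\rho_k(S).\tag{7}$$
Suppose $u_k(S)\le U$ for all cuts and all $l\le k\le n$.

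(i) $F_n(s)\le F_l(s)+U\phi(s)$ for all $s$.

(ii) If $[l,n)$ contains $J$ disjoint mixing intervals, then $R_n\le U+(1-2/N^2)^JR_l$.

(iii) One may take $U=\eta+\eta'$ if $\eta,\eta'\ge0$ and $\sum_{k=j}^{j'-1}(\rho_k(S)-\eta\alpha_k(S))\le\eta'$ for all cuts and all $l\le j\le j'\le n$.

**Lemma 4.2.** Under A1–A3, the series $\sum_k\delta_kA_k(Y_k-Q_k)$ converges a.s.

The proofs are in Appendices A and B.

**Theorem 4.1 (Consensus).** Under A1–A3, the following hold almost surely.

(i) Every $Q_{i,k}$ has a finite limit $Q_{i,\infty}$.

(ii) $Q_{i,\infty}=Q_{j,\infty}$ whenever $\sum_k\delta_kw^k_{ij}=\infty$.

(iii) On the event of infinite flow, all limits equal
$$q^*=\Pi+\frac1N\sum_k\delta_k\mathbf 1^\top A_k(Y_k-Q_k).$$

*Proof.* It suffices to consider $v=\mathbf e_m^\top$ for each $m$. By (2) and Lemma 4.2, the average estimate converges to $q^*$. It remains to study $z_k$.

Fix $\eta>0$ and a cut $S$, and let $\mathcal K=\{k\ge 1:\delta_k\log k>\eta^2\}$. By A1 and (5), the martingale series $\sum_{k\in\mathcal K}\zeta_k$ is bounded in $L^2$, so it converges a.s.

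Put $\zeta'_k=\zeta_k1_{\{k\notin\mathcal K\}}$. For $j\ge2$ let $\lambda=2\eta^{-1}\log j$. If $k\ge j$ and $k\notin\mathcal K$, then $\lambda\delta_k/2\le\eta$. By (6),
$$\exp\Big(\lambda\sum_{k=j}^{n-1}(\zeta'_k-\eta\alpha_k)\Big),\qquad n\ge j,$$
is a supermartingale. Its maximal inequality gives
$$\Pr\Big(\sup_{n\ge j}\sum_{k=j}^{n-1}(\zeta'_k-\eta\alpha_k)>\eta\Big)\le e^{-\lambda\eta}=j^{-2}.$$
By Borel–Cantelli, this event occurs for only finitely many $j$.

By A2 and (5), the first term of (4) eventually contributes at most $\eta\alpha_k$ to $\rho_k(S)$. The third term has a convergent sum by Lemma 4.2. Hence, a.s., for every rational $\eta>0$ there is $l_0$ such that
$$\sum_{k=j}^{n-1}\big(\rho_k(S)-2\eta\alpha_k(S)\big)\le2\eta\quad\text{for all cuts }S\text{ and all }n\ge j\ge l_0.\tag{8}$$

Lemma 4.1(i) and (iii) give $F_n(s)\le F_l(s)+4\eta\phi(s)$ for all large $l$ and all $n\ge l$. Thus $F_k(s)$ is bounded and its upper and lower limits coincide. The ordered entries of $z_k$ therefore converge. Each coordinate of $z_k$ has finitely many limit points and increments tending to zero, so it converges. This proves (i).

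Suppose $z_{i,\infty}>z_{j,\infty}$, and let $S=\{i':z_{i',\infty}\ge z_{i,\infty}\}$. For some rational $\eta>0$ and all large $k$, every entry of $z_k$ in $S$ exceeds every entry outside $S$ by at least $6\eta$. By (1), (3) and (8), for large $l$,
$$z_n(S)-z_l(S)\le\sum_{k=l}^{n-1}(\rho_k(S)-3\eta\alpha_k)\le2\eta-\eta\sum_{k=l}^{n-1}\alpha_k .$$
The left side is bounded, so $S$ has finite flow. This proves (ii) and (iii). ∎

**Theorem 4.2 (Necessity).** Let the update be conservative, let A2 hold, and suppose $\Pi$ is not a point mass. Let the network be exogenous, with
$$\liminf_k\frac1k\sum_{t<k}w_t(\{1\})>0\quad\text{a.s.}\tag{9}$$
If $\delta_k$ is nonincreasing and $\delta_k\log k\not\to0$, then $\Pr(Q_k\to\mathbf 1\Pi)=0$.

*Proof.* Condition on $\mathcal F_0$, and take $\tau>0$ below the lower limit in (9). Choose $m$ with $0<\Pi_m<1$, and put $\pi=\frac12\min(\Pi_m,1-\Pi_m)$.

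On an enlarged space there are independent uniform variables $\omega_{i,t}$ such that $Y_{i,t}=\mathbf e_m$ exactly when $\omega_{i,t}\le P_{i,t}(m)$. To obtain them, draw $\omega_{i,t}$ uniformly below or above $P_{i,t}(m)$ according to the message.

Call $t$ *extreme* if $\omega_{1,t}<\pi$ and $\omega_{j,t}>1-\pi$ for all $j\ne1$. Times are independently extreme with probability $q=\pi^N$. If $Q_k\to\mathbf 1\Pi$, then at every late extreme time agent $1$ alone sends $m$. At such a time $Q_{1,t}(m)$ falls by $\delta_tw_t(\{1\})$.

There is $\epsilon>0$ with $\delta_k\log k\ge\epsilon$ for infinitely many $k$. For such a large $k$, divide $[0,k)$ into blocks of length $b=\lfloor\log k/(2\log(1/q))\rfloor$. Call a block *active* if $w_t(\{1\})$ sums to at least $\tau b/2$ on it. Inactive blocks contribute at most $\tau k/2$ in total. So at least $\tau k/(3b)$ complete active blocks lie beyond $\sqrt k$.

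Each of these consists entirely of extreme times with probability $q^b\ge k^{-1/2}$. With probability tending to one, at least one does. Hence a.s. this happens for infinitely many of the chosen $k$. On the event $Q_k\to\mathbf 1\Pi$, the estimate falls over such a block by at least $\delta_k\tau b/2$. This is bounded away from zero, contradicting convergence. ∎

**Corollary 1 (Strong consistency).** Let the update be conservative and let A2 hold.

(i) A1 and almost sure infinite flow imply strong consistency.

(ii) Suppose, as in [2], that the network is exogenous with independent matrices, and that for some $T,\tau>0$ we have $\sum_{t=k}^{k+T}Ew_t(S)\ge\tau$ for all $k$ and all cuts. Let $\delta_k$ be nonincreasing with $\sum\delta_k=\infty$, and suppose $\Pi$ is not a point mass. Then strong consistency holds if and only if $\delta_k\log k\to0$.

*Proof.* Part (i) is Theorem 4.1(iii). In (ii), $\sum_k\delta_kEw_k(S)=\infty$. A series of independent, uniformly bounded, nonnegative terms with infinite mean diverges a.s., so the flow is infinite. The strong law gives (9). Apply (i) and Theorem 4.2. ∎

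**Remark 4.2.** The same argument gives infinite flow for the steps of [2], which satisfy $\delta_{k+1}/\delta_k\to1$. Thus Theorem 4.1 contains the finite-limit consensus theorem of [2] and its consistency corollary.

For a deterministic network and the conservative update, infinite flow is also necessary if consistency is required from every starting time and all initial opinions. Indeed, suppose the flow of $S$ after time $l$ is below $\phi(|S|)/N$. Start at time $l$ with opinion $1$ held exactly by $S$. By (1), the mass of that opinion in $S$ cannot fall from $|S|$ to $|S|^2/N$.

## V. Convergence Rate

We now add the following assumptions.

**A4.** The update is conservative, $\delta_k=ak^{-\gamma}$ for large $k$ with $a>0$ and $0<\gamma\le1$, and $\|P_k-Q_k\|=o(\sqrt{\delta_k})$ a.s.

**A5.** $\gamma<1$, and for every $\epsilon>0$, a.s., the interval $[k,(1+\epsilon)k)$ is mixing for all large $k$.

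A4 implies A1–A3, and A5 implies infinite flow. By the strong law, the networks in Corollary 1(ii) satisfy A5 when $\gamma<1$. Put
$$r_k=\sqrt{\delta_k\log k},\qquad\sigma^2=v^\top\Sigma v,\qquad c=\sigma\sqrt{1-\gamma}.$$
Under A4, $F_k(s)$ is the sum of the $s$ largest errors $(Q_{i,k}-\Pi)v$.

**Theorem 5.1 (Exact worst-case rate).**

(i) Under A4 and A5, for each unit vector $v$, almost surely
$$\limsup_kF_k(s)/r_k\le c\,s(N-s)\qquad(0<s<N).\tag{10}$$
Moreover, almost surely
$$\limsup_k\frac{\max_i\|Q_{i,k}-\Pi\|}{\sqrt{\delta_k\log k}}\le(N-1)\sqrt{(1-\gamma)\lambda_{\max}(\Sigma)}.\tag{11}$$

(ii) Let A4 hold with $\gamma<1$ and the guarded rule, and let $\sigma>0$. There is a network satisfying A5, with each $W_k$ the identity or a transposition matrix, such that for $k_n=\lceil e^{\sqrt n}\rceil$,
$$F_{k_n}(s)/r_{k_n}\to c\,s(N-s)\quad\text{a.s. for every }s.$$
If $v$ is a leading eigenvector of $\Sigma$, equality holds in (11).

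*Proof of (i).* Fix $\epsilon>0$ and $\bar\sigma>\sigma$. Put $\bar c=e^{2\epsilon}\bar\sigma\sqrt{1-\gamma}$ and $l_j=\lceil(1+\epsilon)^j\rceil$.

By Corollary 1, $\operatorname{Var}(y_{i,k}\mid\mathcal F_k)\to\sigma^2$ for every $i$. Replace $\zeta_k$ by zero whenever one of these variances exceeds $\bar\sigma^2$. Almost surely this changes finitely many terms.

Fix a cut and a large $l=l_j$. For $l\le k\le l_{j+2}$, let $\tilde u_k$ solve (7) with input $\zeta_k$. Put $\Lambda_k=\prod_{t=l}^{k-1}(1-\alpha_t)^{-1}$. Since $\Lambda_{t+1}$ is $\mathcal F_t$-measurable,
$$\Lambda_k\tilde u_k=\sum_{t=l}^{k-1}\Lambda_{t+1}\zeta_t$$
is a martingale. Its increments up to time $k$ are at most $2N\delta_l\Lambda_k$ in absolute value. We have $\Lambda_{t+1}^2-\Lambda_t^2=\alpha_t(2-\alpha_t)\Lambda_{t+1}^2$. So by (6), its predictable variation is at most
$$\bar\sigma^2\delta_l\Lambda_k^2/(2-N\delta_l).$$

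Freedman's inequality [14] concerns a martingale that starts at zero and has increments bounded by $b$. It states that the probability of reaching $x$ while the predictable variation is at most $V$ does not exceed $\exp(-x^2/(2V+2bx))$.

For an integer $h\ge0$, stop our martingale just before $\Lambda_k$ reaches $e^{(h+1)\epsilon}$. This is a stopping time because $\Lambda$ is predictable. Taking $x=\bar cr_le^{h\epsilon}$ and using $r_l\to0$, we obtain, uniformly in $h$,
$$\Pr\big(\exists k\in[l,l_{j+2}]:\ \tilde u_k\ge\bar cr_l,\ e^{h\epsilon}\le\Lambda_k<e^{(h+1)\epsilon}\big)\le l^{-e^{2\epsilon}(1-\gamma)+o(1)}.$$
On this window $\log\Lambda_k\le2N\sum_{t<l_{j+2}}\delta_t=O(l^{1-\gamma})$, so only $O(l^{1-\gamma})$ values of $h$ occur. The union bound over $h$ is therefore summable in $j$.

By Borel–Cantelli, (5) and A4, Lemma 4.1 applies on $[l_j,l_{j+2}]$ with $U=(\bar c+o(1))r_{l_j}$ for all large $j$. By A5, the number of disjoint mixing intervals in $[l_j,l_{j+1})$ tends to infinity. Hence
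$$\max_{l_{j+1}\le k\le l_{j+2}}R_k\le(\bar c+o(1))r_{l_j}+o(1)R_{l_j}.$$
Taking $k=l_{j+1}$ shows that $R_{l_j}/r_{l_j}$ is bounded. It follows that $\limsup R_k/r_k\le\bar c(1+\epsilon)^\gamma$. Letting $\epsilon\downarrow0$ and $\bar\sigma\downarrow\sigma$ proves (10). Applying the case $s=1$ on finer and finer finite nets of unit vectors proves (11).

*Proof of (ii). Step 1: the network.* Put $\epsilon_n=n^{-1/4}$ and $g_n=2(1-\epsilon_n)c\,r_{k_n}$. Call $[k_n,k_{n+1})$ *slot* $n$. Its length is asymptotic to $k_n/(2\sqrt n)$. Use $W_k=I$ until a sufficiently late slot.

Keep the agents in a list. Successive slots treat the positions $(i,i+1)$ for $i=1,\dots,N-1$, cyclically. In slot $n$, let $d_k$ be the difference of the $z$-values of the two agents in these positions. The slot runs as follows.

1. Link the two agents by their transposition matrix until time $k_n'=k_n+\lceil2/\delta_{k_n}\rceil$.
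2. Keep them linked until $|d_k|\ge g_n$ or the slot ends.
3. Use $W_k=I$ for the rest of the slot, and put the agent with the larger value in position $i$.

The links of one cycle form a spanning tree, since each slot after the first adds one new agent. Each link carries flow at least $1$. Since $k_{n+2N}/k_n\to1$, A5 holds and part (i) applies.

*Step 2: every late slot reaches the gap $g_n$.* Let $\tau_n$ be the first $k\ge k_n'$ at which $|d_k|\ge g_n$, or $\max_i\|Q_{i,k}-\Pi\|>Nr_k$, or $k=k_{n+1}$. By (11) and $\lambda_{\max}(\Sigma)\le1$, the second alternative occurs for only finitely many $n$. We bound the probability of the third.

Write $\delta=\delta_{k_n}$, $r=r_{k_n}$ and $\theta=(1+\epsilon_n)/(4\sigma^2\delta)$. In the slot, $\delta_k/\delta=1-O(n^{-1/2})$, and $r=O(n^{-1/2})$. All implied constants in this step are deterministic.

For $k_n'\le k<\tau_n$, the increment $\Delta=d_{k+1}-d_k$ is $-2\delta_k$ times the difference of the two $y$-values. Thus $|\Delta|\le4\delta$ and
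$$E[\Delta\mid\mathcal F_k]=-2\delta_kd_k+O(\delta^2),\qquad E[\Delta^2\mid\mathcal F_k]=8\sigma^2\delta_k^2(1+O(r)).$$
Put $\xi=\theta(d_{k+1}^2-d_k^2)=\theta(2d_k\Delta+\Delta^2)$. Since $|d_k|<g_n=O(r)$, we have $\xi=O(r)$ and
$$E[\xi\mid\mathcal F_k]=-4\theta\delta_kd_k^2+(2+o(1))\delta,$$
$$\tfrac12E[\xi^2\mid\mathcal F_k]\ge4\theta\delta_kd_k^2(1+\epsilon_n)(1-O(n^{-1/2}))-O(\delta r).$$
Now use $e^\xi\ge1+\xi+\frac12(1-|\xi|)\xi^2$. Since $\epsilon_n\gg n^{-1/2}$, the resulting coefficient of $d_k^2$ is nonnegative for large $n$. Hence $E[e^\xi\mid\mathcal F_k]\ge1+\delta$.

So $e^{\theta d_k^2}$ gains at least $\delta$ per step in conditional mean before $\tau_n$. On $\{\tau_n>k_n'\}$, its value at $\tau_n$ is at most
$$e^{\theta(g_n+4\delta)^2}\le2k_n^{(1-\epsilon_n)(1-\gamma)},$$
because $(1+\epsilon_n)(1-\epsilon_n)^2\le1-\epsilon_n$. Optional stopping gives
$$\Pr(\tau_n=k_{n+1})\le\frac{2k_n^{(1-\epsilon_n)(1-\gamma)}}{\delta\,(k_{n+1}-k_n')}=O\big(\sqrt n\,e^{-(1-\gamma)n^{1/4}}\big).$$
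This is summable. Therefore a.s. every late slot ends with $|d|\ge g_n$.

*Step 3: the gaps accumulate.* Let $Z_n(i)$ be the sum of $z_{k_n}$ over the first $i$ positions at the start of slot $n$. A slot treating $(i,i+1)$ conserves the sum of its pair, so it changes only $Z(i)$. By Step 2, a late slot of this kind ends with
$$Z_{n+1}(i)\ge\tfrac12[Z_{n+1}(i-1)+Z_{n+1}(i+1)]+g_n/2 .$$

Put $\underline Z(i)=\liminf_nZ_n(i)/r_{k_n}$, which is finite by (11). Every index is treated once in $N-1$ slots, and $r_{k_{n+1}}/r_{k_n}\to1$. Hence
$$\underline Z(i)\ge\tfrac12[\underline Z(i-1)+\underline Z(i+1)]+c .$$
Thus $\underline Z-c\phi$ is concave and vanishes at $0$ and $N$, so it is nonnegative. Since $Z_n(i)\le F_{k_n}(i)$, the bound (10) gives the stated limit. The case $s=1$ gives equality in (11). ∎

**Remark 5.1.** The times $k_n$ are deterministic. On the network just constructed, $(Q_k-\mathbf 1\Pi)/\sqrt{\delta_k}$ is therefore not tight. So A4 and A5 alone do not imply asymptotic normality at that scale.

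## VI. Asymptotic Normality

Let $\Phi(n,k)=(I-\delta_{n-1}L_{n-1})\cdots(I-\delta_kL_k)$, with $\Phi(n,n)=I$. Define
$$G_{n,k}=\delta_k\Phi(n,k+1)L_k,\qquad C_n=\frac1{\delta_n}\sum_{k<n}G_{n,k}G_{n,k}^\top .$$

**A6.** The network is exogenous, and a.s. there are $K<\infty$ and $\beta>\gamma/2$ with $\|\Phi(n,k)\Gamma\|\le K(k/n)^\beta$ for $1\le k\le n$.

**Theorem 6.1 (Asymptotic normality).** Under A4 and A6, the sequence $C_n$ is a.s. bounded. For every $\Theta\in\mathbb R^{N\times M}$, almost surely
$$E\Big[e^{\mathrm i\operatorname{tr}(\Theta^\top(Q_n-\mathbf 1\Pi))/\sqrt{\delta_n}}\,\Big|\,\mathcal F_0\Big]-e^{-\frac12\operatorname{tr}(\Theta^\top C_n\Theta\Sigma)}\longrightarrow0 .$$
That is, given the network, the normalized error is asymptotically $\mathcal N(0,C_n\otimes\Sigma)$.

*Proof.* Condition on $\mathcal F_0$. By (2),
$$Q_n-\mathbf 1\Pi=\Phi(n,0)\Gamma Q_0-\sum_{k<n}G_{n,k}(P_k-Q_k)-\sum_{k<n}G_{n,k}(Y_k-P_k).\tag{12}$$
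The first term, and any fixed finite set of summands, is $O(n^{-\beta})=o(\sqrt{\delta_n})$. Divide the remaining times into the blocks $I_j=[2^j,\min(2^{j+1},n))$.

Apply Lemma 4.1 on $I_j$ to each column, starting from zero, with the bias as input. By (5) and A4, the state at the end of the block is $o(2^{-j\gamma/2})$. By A6, the second term of (12) is then
$$\sum_jo(2^{-j\gamma/2})(2^j/n)^\beta=o(\sqrt{\delta_n}).$$

For the third term, $W_kW_k^\top\preceq I$ gives $L_kL_k^\top\preceq L_k+L_k^\top$. Hence
$$I-(I-\delta_kL_k)(I-\delta_kL_k)^\top\succeq\delta_k(1-\delta_k)L_kL_k^\top .$$
Put $H_{n,k}=\Phi(n,k)\Gamma\Phi(n,k)^\top$. For $\delta_k<1$ we obtain
$$G_{n,k}G_{n,k}^\top\preceq\frac{\delta_k}{1-\delta_k}(H_{n,k+1}-H_{n,k}),\tag{13}$$
with equality if $W_k$ is a permutation matrix. Telescoping over $I_j$ and using A6 gives
$$\frac1{\delta_n}\sum_{k\in I_j}\operatorname{tr}(G_{n,k}G_{n,k}^\top)=O\big((2^j/n)^{2\beta-\gamma}\big).\tag{14}$$
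So $C_n$ is bounded, and $Q_n\to\mathbf 1\Pi$ in probability. By Theorem 4.1 the convergence is almost sure. Therefore $\operatorname{Cov}(Y_{i,k}\mid\mathcal F_k)\to\Sigma$.

Consider the martingale array $\delta_n^{-1/2}\operatorname{tr}(\Theta^\top G_{n,k}(Y_k-P_k))$, $k<n$. By conditional independence and (14), the sum of its conditional variances is $\operatorname{tr}(\Theta^\top C_n\Theta\Sigma)+o(1)$ a.s. Its entries are bounded by a constant times
$$\max_{1\le k\le n}k^{-\gamma/2}(k/n)^{\beta-\gamma/2},$$
which tends to zero.

A martingale array with uniformly vanishing increments, whose conditional variances sum to a constant in the limit, is asymptotically normal with that variance [15, Corollary 3.1]. Apply this along any subsequence on which $C_n$ converges. Since $C_n$ is bounded, the theorem follows. ∎

**Corollary 2.** Let A4 hold and let the network be exogenous.

(i) A5 implies A6. In that case, almost surely, $C_n\preceq(1+o(1))\Gamma$ and
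$$\limsup_n\max_i\|Q_{i,n}-\Pi\|/r_n\le\sqrt2 .$$
If also every $W_k$ is a permutation matrix, then $C_n\to\Gamma$ a.s.

(ii) Let $(W_k)$ be stationary and ergodic with irreducible mean, and put $\bar L=EL_0$. Let $\lambda_*$ be the least real part of a nonzero eigenvalue of $\bar L$. Put $\kappa=0$ if $\gamma<1$ and $\kappa=1/a$ if $\gamma=1$, and suppose $\kappa<2\lambda_*$. Then the normalized error converges in distribution to $\mathcal N(0,C\otimes\Sigma)$, where
$$C=\int_0^\infty e^{\kappa t}e^{-t\bar L}\,E[L_0L_0^\top]\,e^{-t\bar L^\top}dt.\tag{15}$$

*Proof.* Fix $\epsilon>0$ and put $l=\lfloor n/(1+\epsilon)\rfloor$. Under A5, Lemma 4.1(ii) with zero input gives $\|\Phi(n,l)\Gamma\|\to0$. All late factors of $\Phi$ have norm at most one. Iterating therefore gives A6 for every $\beta$.

Now write
$$C_n=\frac{\delta_l}{\delta_n}\Phi(n,l)C_l\Phi(n,l)^\top+\frac1{\delta_n}\sum_{k=l}^{n-1}G_{n,k}G_{n,k}^\top.\tag{16}$$
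Since $C_l=\Gamma C_l\Gamma$ is bounded, the first term tends to zero. By (13), the second is at most $((1+\epsilon)^\gamma+o(1))\Gamma$. For permutation matrices it is also at least $\Gamma-H_{n,l}$, which tends to $\Gamma$. Letting $\epsilon\downarrow0$ proves both claims about $C_n$.

By Hoeffding's lemma, row $i$ of the last sum in (12), multiplied by a unit vector $v$, is sub-Gaussian with variance parameter $\delta_n(C_n)_{ii}\le(1+o(1))\delta_n$. Borel–Cantelli and finite nets of unit vectors give the bound $\sqrt2$.

Part (ii) is proved in Appendix C. ∎

**Remark 6.1.** Comparing Corollary 2(i) with Theorem 5.1(ii) shows that the linear growth in $N$ comes from the network's ability to react to the samples.

## VII. Examples

**A randomly available link.** Let $N=M=2$ and $\Pi=(\frac12,\frac12)$. Use the conservative update with the guarded rule and $\frac12<\gamma<1$. Independently at each time, let $W_k$ be the transposition with probability $q\in(0,1)$ and the identity otherwise. By Corollary 2(i), the limiting covariance is $\Gamma\otimes\Sigma$ for every $q$.

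Here $P_k=Q_k$ eventually, and the hypotheses of the normality theorem of [2] hold. Its formula has $\bar L\bar L^\top$ where (15) has $E[L_0L_0^\top]$, and it gives $q\,\Gamma\otimes\Sigma$. The second moment of the weights is thus needed.

**Agents who talk after agreeing.** Fix an undirected graph. At time $k\ge1$, give an edge $\{i,j\}$ weight $1/N$ if $Y_{i,k-1}=Y_{j,k-1}$ and weight zero otherwise. Complete $W_k$ on the diagonal. Use the conservative update with the guarded rule, and assume A1 and $\sum\delta_k=\infty$.

By Theorem 4.1, all estimates converge. If the limits of two neighbors share an opinion, their conditional probability of agreeing is eventually bounded below. The conditional Borel–Cantelli lemma then gives $\sum_k\delta_kw^k_{ij}=\infty$. Hence any two neighbors end with equal estimates or with disjoint supports.

## VIII. Conclusions

Under the stated bias conditions, social sampling converges on every doubly stochastic network when $\delta_k\log k\to0$. For conservative updates and nonincreasing steps, this threshold is sharp. Under A4 and A5, the worst-case rate has an exact constant linear in $N$, while exogenous networks give Gaussian errors with a covariance bound independent of the network. Our proofs use double stochasticity throughout. The rate and normality results concern power-law steps, and the exact rate for $\gamma=1$ is not determined here.

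## Appendix A. Proof of Lemma 4.1

Let $|S|=s$. For $j\notin S$ we have $z_{j,k}\le F_k(s+1)-z_k(S)$. For $j\in S$ we have $z_{j,k}\ge z_k(S)-F_k(s-1)$. Put $f_k(S)=z_k(S)-u_k(S)$. Then (1), (3) and (7) give
$$f_{k+1}(S)\le(1-\alpha_k)f_k(S)+\alpha_k\frac{F_k(s-1)+F_k(s+1)}2,\qquad0\le\alpha_k\le1.\tag{17}$$

Let $b$ be concave on $\{0,\dots,N\}$ with $b(0)=b(N)=0$. We claim that the property
$$f_k(S)\le b(|S|)+U(\phi(|S|)-1)\quad\text{for all cuts}\tag{18}$$
passes from $k$ to $k+1$. Indeed, it implies $F_k\le b+U\phi$ on $\{0,\dots,N\}$. So the fraction in (17) is at most $b(s)+U(\phi(s)-1)$, which proves the claim.

(i) Since $U\ge0$ and $\phi\ge1$ on cuts, (18) holds at time $l$ with $b=F_l$.

(ii) At time $l$, (18) holds with $b=R_l\phi$. Suppose it holds with $b=D\phi$, $D\ge0$, at the start of a mixing interval. Throughout that interval the fraction in (17) is at most $(D+U)(\phi(s)-1)$. The excess of $f_k(S)$ over this number starts at no more than $D$. By (17), it ends at no more than $D\prod(1-\alpha_k)\le De^{-2}\le D/2$.

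Since $\phi\le N^2/4$, we have $\phi-\frac12\le(1-2/N^2)\phi$. So (18) now holds with $b=(1-2/N^2)D\phi$. Repeat over the $J$ intervals.

(iii) For $l<j'\le n$, write $u_{j'}=\sum_{k=l}^{j'-1}\pi_k\rho_k(S)$, where $\pi_k=\prod_{t=k+1}^{j'-1}(1-\alpha_t)$. We have $\sum_k\pi_k\alpha_k\le1$. The weights $\pi_k$ are nonnegative and increase to $1$. By summation by parts, $\sum_k\pi_k(\rho_k(S)-\eta\alpha_k)$ is a convex combination of the sums assumed to be at most $\eta'$. Thus $u_{j'}\le\eta+\eta'$. ∎

## Appendix B. Proof of Lemma 4.2

Take $v=\mathbf e_m^\top$ and put $\mu_{i,n}=\sum_{k<n}\delta_ka^k_{ii}(y_{i,k}-p_{i,k})$. By (2),
$$\sum_i\mu_{i,n}=\mathbf 1^\top(x_n-x_0)-\sum_{k<n}\delta_k\mathbf 1^\top A_k(p_k-x_k).$$
The right side is a.s. bounded, by A2 and A3.

For a martingale with uniformly bounded increments, three events coincide a.s.: it is bounded, it converges, and its predictable variation is finite [16, Chapter 12]. So $\sum_i\mu_{i,n}$ has finite predictable variation. By conditional independence, this variation is the sum of those of the $\mu_{i,n}$. Hence each $\mu_{i,n}$ converges, and A3 completes the proof. ∎

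## Appendix C. Proof of Corollary 2(ii)

Fix $T>0$. Put $t_k=\sum_{j=k}^{n-1}\delta_j$, and let $l=l(n)$ be the largest index with $t_l\ge T$. Then $t_l\to T$, $n-l\to\infty$ and $\delta_l(n-l)=O(1)$. Also $\delta_k/\delta_n-e^{\kappa t_k}\to0$ uniformly on $[l,n]$.

Stationarity, the ergodic theorem and summation by parts give
$$\max_{l\le j<n}\Big\|\sum_{k=j}^{n-1}\delta_k(L_k-\bar L)\Big\|\to0\tag{19}$$
in probability. The same holds for $L_kL_k^\top-E[L_0L_0^\top]$. If $\gamma=1$, then $n-l$ is of order $n$, and the convergence is almost sure.

We have $\Phi(n,j)=I-\sum_{k=j}^{n-1}\delta_k\Phi(n,k+1)L_k$, and $k\mapsto\Phi(n,k)$ has bounded total variation on $[l,n]$. By (19) and summation by parts, replacing $L_k$ by $\bar L$ in this sum costs $o(1)$. Gronwall's inequality gives
$$\max_{l\le j\le n}\|\Phi(n,j)-e^{-t_j\bar L}\|\to0\tag{20}$$
in the same sense as (19). The same summation by parts shows that the second term of (16) tends in probability to the integral (15) restricted to $[0,T]$.

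We next check A6. If $\gamma<1$, the ergodic theorem gives A5, and part (i) applies. If $\gamma=1$, choose $\beta\in(\frac12,a\lambda_*)$, and then $T$ with $\|e^{-T\bar L}\Gamma\|<e^{-\beta T/a}$. Since $l/n\to e^{-T/a}$, (20) gives $\|\Phi(n,l)\Gamma\|\le(l/n)^\beta$ for all large $n$, a.s. Iteration gives A6.

Finally, for any $T$, the first term of (16) has norm at most
$$\big(e^{\kappa T}\|e^{-T\bar L}\Gamma\|^2+o_P(1)\big)\sup_j\|C_j\|.$$
The supremum is finite by Theorem 6.1, and $e^{\kappa T}\|e^{-T\bar L}\Gamma\|^2\to0$ as $T\to\infty$. Thus $C_n\to C$ in probability. Theorem 6.1 and bounded convergence complete the proof. ∎
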